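# Tight Bounds for Adversarially Corrupted Experts with Linear Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the experts form a set $X$ in a vector space, losses are linear, and an adversary may distort the observed losses of each expert by a total of $C$. For $K$ unrelated experts, such corruption is known to force regret of order $C\log K$. We ask what replaces $\log K$ when the experts have structure. For every $X$, we show that the minimax regret is, up to absolute constants, the uncorrupted regret plus a martingale functional of $X$. We then evaluate this functional. A unit of corruption costs $\Theta(\log d)$ on the simplex and the Euclidean ball, $\Theta(\log^{3/2}d)$ on the hypercube, and $\Theta(\log^2 d)$ for $d\times d$ matrix experts. In each case we determine the minimax regret up to constants for all horizons, budgets and dimensions. In general, every set of dimension $D$ has cost between $\Omega(\sqrt{\log D})$ and $O(\sqrt D\log D)$, and some sets have cost $\Omega(D^{1/3})$.

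## 1 Introduction

Many online learning problems have exponentially or infinitely many experts, such as directions in space, sign vectors, or paths in a network. They remain learnable because losses are linear, so that regret depends on the shape of the expert set. We study what this structure is worth when the feedback is corrupted.

As an example, consider online variance minimization (Warmuth & Kuzmin, 2006). An expert is a unit vector $\psi\in\mathbb R^d$, and its loss is $\psi^\top\ell_t\psi$ for a symmetric matrix $\ell_t$. With accurate feedback the minimax regret is of order $\sqrt{T\log d}$, as if there were only $d$ experts. Now let an adversary withhold part of the data, hiding at most $C$ units of variance in each direction. The total hidden variance may be as large as $Cd$, and the learner is still evaluated on all of the data.

Budgets imposed on each expert separately were introduced by Papagiannis et al. (2025). For $K$ experts, one of which has zero true loss, they proved that the minimax risk is $\Theta(C\log K)$. Anonymous (2026) nearly matched this rate without knowing $C$. For known $C\ge1$ and a best expert of loss $L^*$, that paper also proved the regret bound
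$$O\Big(\sqrt{C(C+L^*)\log K}+C\log K\Big).\tag{1}$$
These results treat the experts as unrelated. Applied to a net of the sphere, they give bounds polynomial in $d$. This raises the following question.

> *What replaces $\log K$ as the price of per-expert corruption when the experts have linear structure? Are problems that are equally hard to learn also equally easy to corrupt?*

**Summary of results.** Theorem 1 shows that the cost of corruption is additive for every expert set $X$, and identifies it up to absolute constants. Once $T/C$ is large, this cost is of order $C\kappa(X)$, for a number $\kappa(X)$ that we call the *price* of $X$. Theorem 2 gives a general upper bound on the cost. Theorems 3 and 4 combine it with matching constructions to obtain the following orders.

| Experts | Regret for $C=0$, large $T$ | Price $\kappa$ |
|---|---|---|
| Simplex ($d$ unrelated experts) | $\sqrt{T\log d}$ | $\log d$ |
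| Euclidean ball | $\sqrt T$ | $\log d$ |
| Hypercube | $\sqrt{dT}$ | $\log^{3/2}d$ |
| Matrix experts | $\sqrt{T\log d}$ | $\log^2 d$ |

The first row already sharpens (1) when $L^*$ is of order $T$, replacing $\sqrt{CT\log K}$ by $\sqrt{T\log K}$. The table might suggest that the price is always polylogarithmic in the dimension, but Theorem 5 shows that it can be polynomial.

**Highlights.** Our results:

(i) characterize the minimax regret under per-expert corruption for every compact set of linear experts;

(ii) separate matrix experts from ordinary experts by exactly one logarithm, although their uncorrupted rates agree;

(iii) show that no geometry has a dimension-free price, and that $K$ experts in dimension $\log_2^3K$ can pay the full price $\log K$.

Throughout, $T$ and $C$ are known. The upper bounds use minimax duality, and we make no claim of computational efficiency.

### 1.1 Other related works

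Amir et al. (2020) charge the adversary for the largest distortion in each round. Under that budget, corruption adds only $O(C)$ to the worst-case regret on any set. Per-round measures are also used in robust online convex optimization (van Erven et al., 2021; Zhang & Cutkosky, 2025) and in corrupted linear bandits (Liu et al., 2024). Hazan et al. (2016) study experts with low-rank losses and accurate feedback. Our duality argument follows Abernethy et al. (2009) and Bubeck et al. (2015). Unconditionality of martingale differences (UMD) was used in online learning by Foster et al. (2017), for data-dependent regret bounds.

Several of our tools come from functional analysis. The price is a relative of the constant in the vector-valued Stein inequality, and is closest to the variant studied by Qiu (2012). Theorem 2 applies the Rademacher–Menshov dyadic decomposition to a sequence of stopping times. Our lower bounds use the logarithmic growth of the triangularly truncated Hilbert matrix (Kwapień & Pełczyński, 1970). The idea of squaring this growth in a matrix setting is known from vector Carleson embeddings (Nazarov et al., 2002) and the noncommutative Doob inequality (Junge & Xu, 2005).

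## 2 Problem formulation and preliminaries

Let $X$ be a compact set spanning a real Euclidean space of dimension $D$. Define $\|\ell\|:=\max_{x\in X}|\langle\ell,x\rangle|$. The dual norm $\|\cdot\|_*$ has unit ball $\operatorname{conv}(X\cup -X)$. The *per-expert size* of a sequence $c=(c_1,\dots,c_n)$ is
$$[c]:=\max_{x\in X}\sum_i|\langle c_i,x\rangle|=\max_{\sigma\in\{\pm1\}^n}\Big\|\sum_i\sigma_ic_i\Big\|.$$
Replacing $c$ by its sums over disjoint sets of indices cannot increase $[c]$. Moreover,
$$\sum_i\|c_i\|\le D\,[c].\tag{2}$$
To see this, choose $x_1,\dots,x_D\in X$ with the largest absolute determinant. By Cramer's rule, each $x\in X$ is a combination of them with coefficients in $[-1,1]$, so $\|c_i\|\le\sum_j|\langle c_i,x_j\rangle|$.

In round $t=1,\dots,T$, the learner chooses a distribution on $X$ based on its past observations. Let $w_t\in\operatorname{conv}X$ be its mean. The learner incurs the true loss $\langle\ell_t,w_t\rangle$ and observes only a vector $\tilde\ell_t$. The two sequences are arbitrary subject to:

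(A1) $\|\ell_t\|\le1$ and $\|\tilde\ell_t\|\le1$ for all $t$;

(A2) $[\ell-\tilde\ell]\le C$.

The minimax regret is
$$\mathrm{Reg}_X(T,C):=\inf_{\text{learner}}\ \sup_{\ell,\tilde\ell}\ \max_{x\in X}\sum_{t=1}^T\langle\ell_t,w_t-x\rangle\le 2T.$$
Apart from the benchmark $C=0$, we assume $1\le C\le T$. All implicit constants are absolute.

We consider four examples, with $d\ge2$:

- $\mathsf{Simplex}_d=\{e_1,\dots,e_d\}$, where $\|\cdot\|$ is the $\ell_\infty$ norm. After rescaling losses to $[0,1]$, this is the regret model of Anonymous (2026).
- $\mathsf{Ball}_d$, the Euclidean unit ball, where $\|\cdot\|$ is the $\ell_2$ norm.
- $\mathsf{Cube}_d=\{\pm1\}^d$, where $\|\cdot\|$ is the $\ell_1$ norm.
- $\mathsf{Matrix}_d=\{\psi\psi^\top:\psi\in\mathbb R^d,\ \|\psi\|_2=1\}$ in the space of symmetric matrices. Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the trace norm.

Their uncorrupted rates are classical. The upper bounds come from exponential weights, its matrix version, and gradient descent, and the lower bounds from random signs (Zinkevich, 2003; Cesa-Bianchi & Lugosi, 2006; Warmuth & Kuzmin, 2006; Orabona & Pál, 2015).

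**Lemma 1 (Regret without corruption).** *The order of $\mathrm{Reg}_X(T,0)$ is $\min\{T,\sqrt{T\log d}\}$ for $\mathsf{Simplex}_d$ and $\mathsf{Matrix}_d$, $\sqrt T$ for $\mathsf{Ball}_d$, and $\min\{T,\sqrt{dT}\}$ for $\mathsf{Cube}_d$.*

**Schemes.** A *scheme* of length $n$ consists of a finite probability space, a filtration $\mathcal G_1\subseteq\dots\subseteq\mathcal G_n$, a random expert $x\in X$, and random vectors $c_1,\dots,c_n$. Its *value* is
$$\mathbb E\sum_{i=1}^n\langle c_i,u_i-x\rangle,\qquad u_i:=\mathbb E[x\mid\mathcal G_i].$$
The vectors $c_i$ need not be adapted. One can think of $u_i$ as an evolving estimate of the best expert, and of $c$ as a corruption chosen in hindsight to penalize these estimates.

Let $\Gamma_X(T,C)$ be the supremum of the value over schemes of length $T$ for which $\max_t\|c_t\|\le1$ and $[c]\le C$ always hold. The *price* of $X$ is $\kappa(X):=\sup_T\Gamma_X(T,1)$. Equivalently, it is the supremum of the value over all schemes with $[c]\le1$. It is finite by (2), and $\Gamma_X(T,C)\le C\kappa(X)$ by scaling.

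**Lemma 2 (Stretching a scheme).** *Suppose a scheme of length $n\le T$ has $[c]\le1$, $\max_i\|c_i\|\le b$, and value $v\ge0$. Then*
$$\Gamma_X(T,C)\ge v\min\{C,\ T/(2nb)\}.$$
*In particular, $\Gamma_X(T,C)\ge Cv/2$ if $n\le T/C$.*

*Proof.* Let $q=\lfloor T/n\rfloor\ge T/(2n)$ and $A=\min\{C,q/b\}$. Repeat step $i$ for $q$ rounds with the vector $(A/q)c_i$, and pad with zeros. The new scheme is admissible and has value $Av$. For the last claim, take $b=1$. □

Our constructions share one ingredient. For $m\ge1$ and $i\in[m]$, define $h_i\in\mathbb R^{3m}$ by
$$h_i[j]=\begin{cases}1/(m+i-j),&1\le|m+i-j|\le m,\\0,&\text{otherwise,}\end{cases}$$
and write $H_m=\sum_{k\le m}1/k=\Theta(\log 3m)$.

**Lemma 3 (Hilbert kernel).** *The matrix with rows $h_i$ has operator norm at most $4$, and*
$$\sum_jh_i[j]=0,\qquad\sum_{j\le m+i}h_i[j]=H_m,\qquad\|h_i\|_1=2H_m.$$
*Let $\varepsilon\in\{\pm1\}^{3m}$ be uniform. Put $\psi=\varepsilon/\sqrt{3m}$, $g_i[j]=\varepsilon_jh_i[j]/4$, and $\mathcal G_i=\sigma(\varepsilon_1,\dots,\varepsilon_{m+i})$. Then*
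$$\langle g_i,\psi\rangle=0,\qquad\sum_ig_ig_i^\top\preceq I-\psi\psi^\top,\qquad\big\langle g_i,\mathbb E[\psi\mid\mathcal G_i]\big\rangle=\frac{H_m}{4\sqrt{3m}}.\tag{3}$$

*Proof.* The matrix is a submatrix of a convolution on $\ell_2(\mathbb Z)$ whose symbol has modulus $2|\sum_{k\le m}\sin(k\theta)/k|$. The sine sum is classically bounded by $\int_0^\pi\frac{\sin t}{t}\,dt<2$. The identities follow from the definitions. Finally, $\sum_ig_ig_i^\top$ is at most $I$ by the norm bound, and it annihilates $\psi$. □

## 3 Main results

### 3.1 A martingale characterization of the minimax regret

We first show that schemes account for the entire effect of corruption.

**Theorem 1.** *For every $X$, $T$ and $C$,*
$$\max\Big\{\mathrm{Reg}_X(T,0),\ \tfrac12\Gamma_X(T,C)\Big\}\le\mathrm{Reg}_X(T,C)\le2\,\mathrm{Reg}_X(T,0)+2\,\Gamma_X(T,C).$$

*Proof.* **Lower bound.** The regret is nondecreasing in $C$, which gives the first term. For the second, take a scheme admissible for $\Gamma_X(T,C)$ and set
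$$\tilde\ell_t=-\tfrac12\mathbb E[c_t\mid\mathcal G_t],\qquad\ell_t=\tilde\ell_t+\tfrac12c_t.$$
These sequences satisfy (A1) and (A2). Any learner's $w_t$ is $\mathcal G_t$-measurable and $\mathbb E[\ell_t\mid\mathcal G_t]=0$, so the learner's expected loss is zero. Since $\mathbb E\langle\mathbb E[c_t\mid\mathcal G_t],x\rangle=\mathbb E\langle c_t,u_t\rangle$, the expected loss of $x$ is minus half the value of the scheme.

**Upper bound.** The learner's strategies form a product of copies of $\operatorname{conv}X$, one for each history. This set is convex, and compact in the product topology. Let $P$ range over finitely supported laws of triples $(\ell,\tilde\ell,x)$ satisfying (A1) and (A2). The payoff $\mathbb E_P\sum_t\langle\ell_t,w_t-x\rangle$ is affine in $P$, and affine and continuous in the strategy. By the minimax theorem (Fan, 1953), it suffices to bound the payoff of a learner who knows $P$.

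Let $\mathcal G_t=\sigma(\tilde\ell_1,\dots,\tilde\ell_{t-1})$, and play $u_t=\mathbb E[x\mid\mathcal G_t]$. The payoff is
$$\underbrace{\mathbb E\sum_t\langle\tilde\ell_t,u_t-x\rangle}_{\text{observed regret}}+\underbrace{\mathbb E\sum_t\langle\ell_t-\tilde\ell_t,u_t-x\rangle}_{\text{discrepancy}}.$$
The vectors $(\ell_t-\tilde\ell_t)/2$ define an admissible scheme, so the discrepancy is at most $2\Gamma_X(T,C)$.

The observed regret equals $-2\,\mathbb E\sum_t\langle z_t,x\rangle$, where $z_t=(\tilde\ell_t-\mathbb E[\tilde\ell_t\mid\mathcal G_t])/2$. The $z_t$ are martingale differences of norm at most $1$. If they are used as losses in the uncorrupted game, every learner has expected loss zero. Hence $-\mathbb E\sum_t\langle z_t,x\rangle\le\mathrm{Reg}_X(T,0)$. □

Together with Lemma 2, this gives
$$\mathrm{Reg}_X(T,C)=\Theta\big(\mathrm{Reg}_X(T,0)+C\kappa(X)\big)$$
whenever $T/C$ exceeds a threshold depending only on $X$.

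### 3.2 A chaining bound on the discrepancy

For unrelated experts, Anonymous (2026) bounds the discrepancy through the largest weight that each expert ever receives. A general set has no such coordinates, so we work with martingale increments.

**Theorem 2.** *Let $\beta\ge1$ and $Q>0$. Suppose that every martingale in $\operatorname{conv}X$ on a finite probability space, with increments $\Delta_1,\dots,\Delta_n$, satisfies:*

*(B1) $\mathbb E\sum_i\langle a_i,\Delta_i\rangle\le\beta$ for all random, not necessarily adapted, sequences $a$ with $[a]\le1$;*

*(B2) $\mathbb E\sum_i\|\Delta_i\|_*^2\le Q$.*

*Then, with $S=\min\{D,T/C\}$,*
$$\Gamma_X(T,C)\le O\Big(C\beta\log\big(2+QS^2/\beta^3\big)\Big).$$

*Proof.* Fix an admissible scheme and put $\delta=\beta/S$. Let $\tau_0=1$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $\|u_t-u_{\tau_i}\|_*>\delta$, or $\infty$ if there is none. By optional stopping, $v_i:=u_{\min\{\tau_i,T\}}$ is a martingale. If $N$ is the largest $i$ with $\tau_i<\infty$, then (B2) gives $\mathbb EN\le Q/\delta^2$.

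Let $i(t)=\max\{i:\tau_i\le t\}$ and write
$$u_t-x=(u_t-v_{i(t)})+(v_0-x)+(v_{i(t)}-v_0).$$
By (2), $\sum_t\|c_t\|\le CS$. The first term therefore contributes at most $\delta CS=C\beta$ to the value. The second contributes at most $2C$.

For the third term, use the binary expansion
$$v_i-v_0=\sum_{j\ge0}\Big(v_{2^j\lfloor i/2^j\rfloor}-v_{2^{j+1}\lfloor i/2^{j+1}\rfloor}\Big).$$
The $j$th summand is $v_{2^jk}-v_{2^j(k-1)}$ if $k=\lfloor i/2^j\rfloor$ is odd, and zero otherwise. For odd $k$, let $a_{j,k}$ be the sum of $c_t$ over the rounds with $\lfloor i(t)/2^j\rfloor=k$. For even $k$, let $a_{j,k}=0$. Then
$$\sum_t\langle c_t,v_{i(t)}-v_0\rangle=\sum_{j\ge0}Z_j,\qquad Z_j:=\sum_{k\ge1}\big\langle a_{j,k},\,v_{2^jk}-v_{2^j(k-1)}\big\rangle.$$

For fixed $j$, the vectors $a_{j,k}$ are sums over disjoint sets of rounds, so $[a_{j,\cdot}]\le C$. Applying (B1) to the martingale $(v_{2^jk})_k$ gives $\mathbb EZ_j\le C\beta$. Also, $Z_j$ has at most $N/2^j$ nonzero terms, each at most $2C$. Consequently,
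$$\sum_{j\ge0}\mathbb EZ_j\le C\sum_{j\ge0}\min\Big\{\beta,\frac{2Q}{2^j\delta^2}\Big\}=O\Big(C\beta\log\Big(2+\frac Q{\beta\delta^2}\Big)\Big).$$
Substituting $\delta=\beta/S$ completes the proof. □

One way to verify (B1) is to introduce independent uniform signs $\sigma_i$. If $[a]\le1$, then
$$\sum_i\langle a_i,\Delta_i\rangle=\mathbb E_\sigma\Big\langle\sum_i\sigma_ia_i,\sum_i\sigma_i\Delta_i\Big\rangle\le\mathbb E_\sigma\Big\|\sum_i\sigma_i\Delta_i\Big\|_*.\tag{4}$$

### 3.3 Minimax optimal regret for the four examples

We start with the three vector examples, whose proof is deferred to Appendix A.

**Theorem 3.** *For all $d\ge2$ and $1\le C\le T$,*
$$\begin{aligned}
\mathrm{Reg}_{\mathsf{Simplex}_d}(T,C)&=\Theta\Big(\min\big\{T,\ \sqrt{T\log d}+C\log d\big\}\Big),\\
\mathrm{Reg}_{\mathsf{Ball}_d}(T,C)&=\Theta\Big(\sqrt T+C\log\big(2+\min\{d,T/C\}\big)\Big),\\
\mathrm{Reg}_{\mathsf{Cube}_d}(T,C)&=\Theta\Big(\min\big\{T,\ \sqrt{dT}+C\log^{3/2}d\big\}\Big).
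\end{aligned}$$
*The respective prices are $\Theta(\log d)$, $\Theta(\log d)$ and $\Theta(\log^{3/2}d)$.*

The logarithms for the simplex and the ball have different causes. On the simplex, the adversary repeatedly narrows the set of candidates and spends the budget of those it discards. On the ball, it reveals a direction gradually and exploits the Hilbert kernel. For matrix experts it can do both, and the two costs multiply.

**Theorem 4 (Matrix experts).** *For all $d\ge2$ and $1\le C\le T$,*
$$\mathrm{Reg}_{\mathsf{Matrix}_d}(T,C)=\Theta\bigg(\min\Big\{T,\ \sqrt{T\log d}+C\log d\cdot\log\Big(2+\min\Big\{d,\frac T{C\log d}\Big\}\Big)\Big\}\bigg).$$
*Moreover, $\kappa(\mathsf{Matrix}_d)=\Theta(\log^2d)$.*

*Proof.* By Theorem 1 and Lemma 1, it suffices to estimate $\Gamma$.

**Upper bound.** Randrianantoanina (2002) proved that the trace norm on $d\times d$ matrices has UMD constant of order $\log(d+1)$. That is, all martingale differences $\Delta_i$ and fixed signs $\sigma_i$ satisfy
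$$\Big(\mathbb E\Big\|\sum_i\sigma_i\Delta_i\Big\|_*^2\Big)^{1/2}\le O(\log d)\,\Big(\mathbb E\Big\|\sum_i\Delta_i\Big\|_*^2\Big)^{1/2}.$$
By (4), condition (B1) holds with $\beta=A\ln d$ for an absolute constant $A\ge2$.

For (B2), let $v_0,\dots,v_n$ be a martingale of density matrices. The quantum Pinsker inequality and the martingale property give
$$\mathbb E\|v_i-v_{i-1}\|_*^2\le2\,\mathbb E\operatorname{tr}\big(v_i(\ln v_i-\ln v_{i-1})\big)=2\,\mathbb E\operatorname{tr}(v_i\ln v_i)-2\,\mathbb E\operatorname{tr}(v_{i-1}\ln v_{i-1}).$$
The sum telescopes, so we may take $Q=2\ln d$. Theorem 2, with $D\le d^2$, gives the upper bound.

**Construction.** Let $m,r\ge1$ satisfy $(3m)^r\le d$, and identify $(\mathbb R^{3m})^{\otimes r}$ with a subspace of $\mathbb R^d$. For $s\in[r]$, take independent copies $(\psi_s,g_{s,1},\dots,g_{s,m})$ of the vectors in Lemma 3, and put $P_s=\psi_s\psi_s^\top$. Define
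$$x=P_1\otimes\dots\otimes P_r,\qquad c_{s,i}=P_1\otimes\dots\otimes P_{s-1}\otimes g_{s,i}g_{s,i}^\top\otimes I^{\otimes(r-s)}.$$
Order the steps $(s,i)\in[r]\times[m]$ lexicographically. The field $\mathcal G_{s,i}$ reveals $\psi_1,\dots,\psi_{s-1}$ and the first $m+i$ coordinates of $\psi_s$.

**Properties of the construction.** We claim that every outcome satisfies:

(P1) $c_{s,i}\succeq0$ and $\sum_{s,i}c_{s,i}\preceq I$, so that $[c]\le1$;

(P2) $\langle c_{s,i},x\rangle=0$;

(P3) $\langle c_{s,i},u_{s,i}\rangle\ge H_m^2/(48m)$.

Let $\Pi_s=P_1\otimes\dots\otimes P_s\otimes I^{\otimes(r-s)}$. By (3), $\sum_ic_{s,i}\preceq\Pi_{s-1}-\Pi_s$. Summing over $s$ proves (P1). Property (P2) holds because $\langle g_{s,i},\psi_s\rangle=0$.

For (P3), the $s$th tensor factor of $u_{s,i}$ is $\mathbb E[P_s\mid\mathcal G_{s,i}]$, and every other factor contributes $1$ to the inner product. Put $\mu=\mathbb E[\psi_s\mid\mathcal G_{s,i}]$. Covariance matrices are positive semidefinite, so $\mathbb E[P_s\mid\mathcal G_{s,i}]\succeq\mu\mu^\top$. Hence, by (3),
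$$\langle c_{s,i},u_{s,i}\rangle\ge\langle g_{s,i},\mu\rangle^2=\frac{H_m^2}{48m}.$$

**Deriving the lower bound.** The scheme has length $rm$ and value at least $rH_m^2/48$. Suppose $d\ge3$ and put $L=\lfloor\log_3d\rfloor$. If $T/C\le L$, choose $m=1$ and $r=\lfloor T/C\rfloor$. Lemma 2 then gives $\Gamma=\Omega(T)$. Otherwise choose
$$m=\Big\lfloor\min\Big\{\frac d3,\frac T{CL}\Big\}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log d}{\log3m}\Big\rfloor\in[1,L].$$
Now $rm\le T/C$, and Lemma 2 gives $\Gamma=\Omega(C\log d\cdot\log3m)$, as required. For $d=2$, apply the simplex scheme of Appendix A to diagonal matrices. The price follows by taking $C=1$ and $T\to\infty$ in the bounds on $\Gamma$. □

**Remark 1 (Hiding variance suffices).** *By (P1), the lower bound holds even if the adversary must satisfy $\ell_t-\tilde\ell_t\succeq0$ and $\sum_t(\ell_t-\tilde\ell_t)\preceq CI$. The map $\ell\mapsto(I+\ell)/2$ makes all losses positive semidefinite and halves the regret. Theorem 4 therefore also gives the minimax rate for the example in the introduction.*

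### 3.4 Extension to arbitrary expert sets

We now ask how small or large the price can be in a given dimension.

**Theorem 5.** *(a) For all sufficiently large $D$, every $X$ of dimension $D$ satisfies*
$$\Omega\big(\sqrt{\log D}\big)\le\kappa(X)\le O\big(\sqrt D\log D\big).$$
*(b) For every $n\ge4$, there is a set $X$ of at most $2^n$ experts, of dimension at most $n^3$, with $\kappa(X)\ge(n-3)/8$.*

*Proof.* **Upper bound in (a).** By John's theorem, there is a Euclidean norm with $|v|\le\|v\|_*\le\sqrt D\,|v|$. Orthogonality gives $\mathbb E\sum_i|\Delta_i|^2\le1$ for any martingale in $\operatorname{conv}X$. By (4), Theorem 2 applies with $\beta=\sqrt D$ and $Q=D$.

**Lower bound in (a).** By Alon & Milman (1983), every normed space of dimension $D$ has a subspace of dimension $k\ge e^{\Omega(\sqrt{\log D})}$ that is $2$-isomorphic to $\ell_2^k$ or to $\ell_\infty^k$. Thus there are $p\in\{2,\infty\}$ and a linear map $J$ on $\mathbb R^k$ with $\|a\|_p/2\le\|Ja\|\le\|a\|_p$.

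Theorem 3 provides a scheme $(y,a_i,\mathcal G_i)$ on $\mathsf{Ball}_k$ or $\mathsf{Simplex}_k$, respectively, with $[a]\le1$ and value $v=\Omega(\log k)$. Put $c_i=Ja_i$, so that $[c]\le1$. For a random vector $z$, define
$$F(z)=\mathbb E\sum_i\big\langle c_i,\mathbb E[z\mid\mathcal G_i]-z\big\rangle.$$
By the Hahn–Banach theorem, for each value of $y$ there is $\bar y$ with $\|\bar y\|_*\le1$ and $\langle Ja,\bar y\rangle=\langle a,y\rangle/2$ for all $a\in\mathbb R^k$. Hence $F(\bar y)=v/2$.

Write $\bar y=\lambda y_+-(1-\lambda)y_-$ with $y_\pm\in\operatorname{conv}X$ and $\lambda\in[0,1]$. For a fixed $x_0\in X$,
$$\bar y=\big(\lambda y_++(1-\lambda)x_0\big)-\big((1-\lambda)y_-+\lambda x_0\big)+(2\lambda-1)x_0.$$
Any random $z\in\operatorname{conv}X$ satisfies $|F(z)|\le\kappa(X)$. Indeed, we may replace $z$ by a random expert with conditional mean $z$, and we may replace $c$ by $-c$. The last term contributes at most $2[c]\le2$ to $F$. Therefore $v/2\le2\kappa(X)+2$.

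**Construction for (b).** Assign to every nonempty binary string $s$ of length at most $n$ an independent uniform vector $z(s)\in\{\pm1/n\}^{n^2}$. These are unit vectors. For $y\in\{0,1\}^n$, let $y_{\le i}$ be its prefix of length $i$, and let $y^{(i)}$ be that prefix with its last bit flipped. The experts are
$$x_y=\big(z(y_{\le1}),\dots,z(y_{\le n})\big)\in\mathbb R^{n^3}.$$

Fix $y,y'$ and signs $\sigma_1,\dots,\sigma_n$. The sum of $\sigma_i\langle z(y^{(i)}),z(y'_{\le i})\rangle$ over those $i$ with $y^{(i)}\ne y'_{\le i}$ is $n^{-2}$ times a sum of at most $n^3$ independent signs. By Hoeffding's inequality, it exceeds $3$ with probability at most $e^{-9n/2}<8^{-n}$. A union bound lets us fix the vectors so that
$$\sum_{i:\ y^{(i)}\ne y'_{\le i}}\big|\langle z(y^{(i)}),z(y'_{\le i})\rangle\big|\le3\qquad\text{for all }y,y'.\tag{5}$$

Now draw $y$ uniformly, set $x=x_y$, and let $\mathcal G_i$ reveal $y_{\le i-1}$. Let $c_i$ equal $z(y^{(i)})/4$ in block $i$ and zero elsewhere. Projecting $c_i$ onto the span of the experts changes none of the inner products below.

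For any $y'$, the equality $y^{(i)}=y'_{\le i}$ holds for at most one $i$. Hence (5) gives $[c]\le(1+3)/4=1$. Put $\rho_i=\langle z(y^{(i)}),z(y_{\le i})\rangle$. Block $i$ of $u_i$ is the average of these two vectors, so $\langle c_i,u_i-x\rangle=(1-\rho_i)/8$. Taking $y'=y$ in (5) shows that the value is at least $(n-3)/8$. □

A polynomial price also occurs in a standard problem, online shortest paths. The recursion below is the one Qiu (2012) uses for iterated $L_p(L_q)$ spaces, read on a graph. Let $G_0$ be a single directed edge. Let $G_{k+1}$ consist of two parallel branches, each made of two copies of $G_k$ in series. Then $G_k$ has $M=4^k$ edges.

**Proposition 1 (Shortest paths).** *The incidence vectors of the source–sink paths of $G_k$ have price at least $(3/2)^k-1\ge M^{0.29}-1$.*

*Proof.* Since $\sum_i\langle c_i,x\rangle\le[c]$, it suffices to build a scheme with $[c]\le1$ and $V_k:=\mathbb E\sum_i\langle c_i,u_i\rangle=(3/2)^k$. For $k=0$, take $c_1=1$.

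Given a scheme for $G_k$, place independent copies of it on the four subgraphs of $G_{k+1}$. The path $x$ chooses a branch with an independent fair coin and follows the two random paths on that branch. The filtration runs the first copy on each branch in turn, reveals the coin, and then runs the second copy on the chosen branch.

Keep the corruption vectors only for the first copy on the rejected branch and the second copy on the chosen branch. No path meets both subgraphs, so $[c]\le1$. Each first copy is run while its branch has conditional probability $1/2$, and its corruption is kept with probability $1/2$. Thus $V_{k+1}=2\cdot V_k/4+V_k$. □

## 4 Conclusion

For linear experts, per-expert corruption adds a term to the minimax regret that is described by martingales in the convex hull of the expert set. We computed this term up to constants for the simplex, the ball, the cube and matrix experts. The uncorrupted regret does not predict it. Matrix experts are as easy to learn as the simplex but cost one more logarithm to protect, while the cube is much harder to learn and has a smaller price than matrix experts.

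The extremes in Theorem 5 are not determined. The largest price in dimension $D$ lies between the orders $D^{1/3}$ and $\sqrt D\log D$, and the smallest lies between $\sqrt{\log D}$ and $\log D$. We also leave open whether an efficient algorithm attains the rate in Theorem 4.

## A Proof of Theorem 3

By Theorem 1 and Lemma 1, it suffices to estimate $\Gamma$. The prices follow by taking $C=1$ and $T\to\infty$.

For the ball and the cube, there is a scheme of length one and value $1$. Take $\mathcal G_1$ trivial, $x=\varepsilon x_0$ and $c_1=-\varepsilon e_1$, where $\varepsilon$ is a fair sign and $x_0\in X$ has first coordinate $1$. This settles their lower bounds for bounded $d$.

**Simplex.** As in Anonymous (2026), we bound each coordinate by its maximum over time:
$$\sum_t\langle c_t,u_t-x\rangle\le C+C\sum_k\max_tu_t[k].$$
Let $p_k=\Pr(x=e_k)$. Doob's maximal inequality gives
$$\mathbb E\max_tu_t[k]\le\int_0^1\min\{1,p_k/s\}\,ds=p_k+p_k\ln(1/p_k).$$
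Thus $\Gamma\le C(2+\ln d)$.

The lower bound is the halving construction of Papagiannis et al. (2025). Let $r=\lfloor\min\{\log_2d,T/C\}\rfloor$, label $2^r$ experts by binary strings, and draw $x$ uniformly among them. Let $\mathcal G_i$ reveal the first $i-1$ bits of its label. Let $c_i$ be the indicator of the labels that first differ from it at bit $i$. Then $[c]\le1$ and the value is $r/2$. Lemma 2 gives $\Gamma=\Omega(\min\{T,C\log d\})$.

**Ball.** By orthogonality and (4), Theorem 2 applies with $\beta=Q=1$, which gives the upper bound.

For $d\ge3$, use Lemma 3 with $m=\lfloor\min\{d/3,T/C\}\rfloor$, and set $x=\psi$ and $c_i=g_i/\sqrt m$. By (3) and Cauchy–Schwarz, $[c]\le1$. The value is $H_m/(4\sqrt3)$, so Lemma 2 gives $\Gamma=\Omega(C\log3m)$.

**Cube: upper bound.** Here $\|\cdot\|_*$ is the $\ell_\infty$ norm. For a martingale in $[-1,1]^d$ with filtration $(\mathcal F_i)$, put $V_j=\sum_i\Delta_i[j]^2$. Since $\mathbb EV_j\le1$, condition (B2) holds with $Q=d$.

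If $[a]\le1$, Khintchine's inequality gives
$$\sum_j\Big(\sum_ia_i[j]^2\Big)^{1/2}\le\sqrt2\ \mathbb E_\sigma\Big\|\sum_i\sigma_ia_i\Big\|_1\le\sqrt2.$$
Applying Cauchy–Schwarz in each coordinate, we get $\sum_i\langle a_i,\Delta_i\rangle\le(2\max_jV_j)^{1/2}$.

For all $i$ and $j$, we have $\mathbb E[\sum_{k\ge i}\Delta_k[j]^2\mid\mathcal F_i]\le4+1$. Conditioning successively in
$$V_j^q\le q!\sum_{i_1\le\dots\le i_q}\Delta_{i_1}[j]^2\cdots\Delta_{i_q}[j]^2$$
gives $\mathbb EV_j^q\le q!\,5^q$ for every integer $q\ge1$. Hence $\mathbb Ee^{V_j/10}\le2$ and $\mathbb E\max_jV_j\le10\ln(2d)$. So (B1) holds with $\beta=\sqrt{20\ln(2d)}$, and Theorem 2 gives $\Gamma=O(C\log^{3/2}d)$.

**Cube: construction.** We may assume $d\ge16$. We may also assume $T\ge d$, since otherwise Lemma 1 already gives regret $\Omega(T)$. Put $r=\lfloor\frac14\log_2d\rfloor$ and $m=\lfloor\sqrt d/3\rfloor$. We use $3m4^r\le d$ coordinates, indexed by $(j,\eta)\in[3m]\times\{\pm1\}^{2r}$, and fix the other coordinates of $x$ to $1$.

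Take independent fair signs $\varepsilon_{j,k}$ for $j\in[3m]$ and $k\in[2r]$. Coordinate $(j,\eta)$ performs a walk from $0$ whose $k$th step is $\eta_k\varepsilon_{j,k}/2$, and which freezes on reaching $\pm1$. After $2r$ steps the walk is in $\{-1,0,1\}$. If it is at $0$, it moves to $\pm1$ by a fresh fair sign. Let $x$ be the vector of final positions.

Order $(s,i)\in[r]\times[m]$ lexicographically. The field $\mathcal G_{s,i}$ reveals all $\varepsilon_{j,k}$ with $k\le2s-2$, together with $\varepsilon_{j,2s-1}$ for $j\le m+i$. Each walk is a martingale, so $u_{s,i}$ is the vector of current positions.

For every $j$ and $\omega\in\{\pm1\}^r$, exactly one (random) index $\eta(j,\omega)$ produces the steps $\omega_1/2,-\omega_1/2,\dots,\omega_r/2,-\omega_r/2$. Set
$$c_{s,i}[j,\eta(j,\omega)]=\frac{\omega_sh_i[j]}Z,\qquad Z=4\sqrt3\cdot2^rm\sqrt r,$$
and let all other entries of $c_{s,i}$ be zero.

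**Cube: budget and value.** Given signs $\sigma_{s,i}$, put $y_s=\sum_i\sigma_{s,i}h_i$. Lemma 3 gives $\|y_s\|_2^2\le16m$. By Cauchy–Schwarz, first over $\omega$ and then over $j$,
$$\Big\|\sum_{s,i}\sigma_{s,i}c_{s,i}\Big\|_1=\frac1Z\sum_{j,\omega}\Big|\sum_s\omega_sy_s[j]\Big|\le\frac{2^r}Z\sum_j\Big(\sum_sy_s[j]^2\Big)^{1/2}\le\frac{2^r}Z\sqrt{3m\cdot16rm}=1.$$
Thus $[c]\le1$.

On the support of $c$, the coordinates of $x$ are fresh fair signs, so $\mathbb E\langle c_{s,i},x\rangle=0$. Also,
$$u_{s,i}[j,\eta(j,\omega)]=\frac{\omega_s}2\,\mathbf 1\{j\le m+i\}.$$
The value is therefore
$$v=rm\cdot\frac{2^rH_m}{2Z}=\frac{\sqrt r\,H_m}{8\sqrt3}=\Omega(\log^{3/2}d).$$
The scheme has length $n=rm\le d\le T$. Each $c_{s,i}$ has norm $b=2^{r+1}H_m/Z$, so $nb=4v$. Lemma 2 gives $\Gamma\ge\min\{Cv,T/8\}$, which completes the proof. □
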